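# The Bandwidth of Multipedes in Byzantine Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a byzantine system, an agent can rely on a remote event only if it is connected to the witnesses by a redundant communication structure, which Kuznets, Prosperi, Schmid, and Fruzsa call a multipede. We show that, without signatures, exploiting this structure can require very long messages. Let at most $f$ of $n$ agents be byzantine, where $f\ge3$ and $n\ge6f$. We construct a schedule of $O(n^2/f)$ messages within which an event can be reported reliably, but only by protocols that use a message of $(n/f)^{\Omega(f)}$ bits. This holds even for synchronous agents that know the schedule and lose no messages, and it is optimal up to the constant in the exponent. For unknown schedules and fixed $f$, we show that a deterministic protocol needs $\Theta(n^f)$ bits per message to make the necessary condition for a multipede sufficient in all fault-free runs.

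## 1 Introduction

Among correct asynchronous agents, learning about a remote event requires a chain of messages from a witness to the learner [2, 7]. Such a chain is also cheap to use, since each of its messages only has to say whether the sender has heard of the event. The communication pattern that is necessary for arbitrary protocols is thus sufficient for a protocol with one-bit messages.

Kuznets, Prosperi, Schmid, and Fruzsa [6] extended the necessity result to systems with up to $f$ *byzantine* agents. There, knowledge of an event is replaced by *hope*, i.e., knowledge on the assumption of one's own correctness, and the chain is replaced by a *multipede*. In a fault-free run, their necessary condition for a multipede [6, Theorem 15] says that no $f$ agents meet all causal paths from the witnesses to the learner. They ask for practical sufficient conditions and suggest designing protocols that narrow the gap between necessity and sufficiency. We study what closing this gap costs.

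With *disjoint paths*, it costs little. Given $2f+1$ known disjoint paths, it suffices to relay one bit along each and take the majority. By Menger's Theorem, this covers every known static network in which reliable transmission is possible at all (cf. Dolev [3]). The sufficient condition of Schlögl and Schmid [9] for gaining belief through relayed messages also rests on disjoint chains.

For *causal paths*, however, Menger's Theorem fails [4]. Maurer, Tixeuil, and Défago [8] proved that a bit can nevertheless be transmitted reliably if and only if no $2f$ agents meet all causal paths. Their protocol labels each report with the set of agents it has visited, so one message may contain exponentially many labels. The recent extension of this characterization by Bonomi, Farina, and Tixeuil [1] assumes links of unbounded capacity. An exponential lower bound for reliable transmission is known for a static directed network with a non-threshold adversary structure [10]. As just noted, known static networks admit no such bound when any $f$ agents may fail. We are not aware of an earlier lower bound for this fault model on a known time-varying network.

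**Major contributions:** We consider protocols without signatures that must succeed by the end of a given finite schedule of messages. The protocol of [8] can be condensed to one bit per set of $f$ suspects, i.e., $\binom{n-2}{f}$ bits per message (Theorem 9). We show that this is close to the best possible.

Our main result (Theorem 10) gives, for all $f\ge3$ and $n\ge6f$, a single schedule with $O(n^2/f)$ messages on which hope can be guaranteed, but only with bandwidth at least
$$\bigl(\lfloor n/(2f)\rfloor-1\bigr)^{\lfloor 2f/5\rfloor}$$
bits. The protocol may be tailored to the schedule and use a global clock. In this range, the worst-case bandwidth is therefore $(n/f)^{\Theta(f)}$. In particular, it is not bounded by any function of $f$ times a fixed polynomial in the size of the schedule. The lower bound extends to bounded-error protocols whose past coin tosses are visible to the faulty agents (Theorem 11) and, with more agents, to two-way contacts (Corollary 12).

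For unknown schedules, we determine the exponent exactly (Theorem 14). For fixed $f\ge1$, bandwidth $\Theta(n^f)$ is necessary and sufficient for a deterministic protocol to attain hope in every fault-free run that satisfies the necessary condition of [6].

**Paper organization:** Sect. 2 describes the model. Sect. 3 develops two run modifications, which we combine in Sect. 4 to construct and analyze the hard schedule. The bounds for known schedules are derived in Sect. 5 and those for unknown schedules in Sect. 6. Sect. 7 lists what remains open.

## 2 Runs and Systems with a Communication Schedule

We write $[k]=\{1,\dots,k\}$. The $n$ agents include an *origin* $s$ and a *receiver* $i$. The other $n-2$ agents are *inner*. The origin holds a *bit*, which is 1 iff the event $o$ occurs.

One may think of $s$ as the environment of [6]. A message 1 from $s$ is then an observation of $o$, and its recipient is a witness, who may be byzantine like any other inner agent. Our upper bound uses $s$ only in this way. Our lower bounds allow $s$ to send arbitrary messages depending on its bit, like the sender in [8].

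A *schedule* $\Sigma$ is a finite sequence of *rounds*. Each round is idle or consists of one *slot* $u\to v$, in which $u\ne i$ sends a message to another agent $v\ne s$, who receives it at once. The *walk* $v_0\to v_1\to\dots\to v_m$ stands for $m$ consecutive rounds with these slots. A *causal path* is a sequence of slots in increasing rounds such that the recipient of each is the sender of the next. A set $Z$ of inner agents is a *cut* if it meets every causal path from $s$ to $i$. The least size of a cut is denoted by $\kappa(\Sigma)$, which is infinite if there is no cut.

A slot is *$Z$-exposed* if it ends a causal path from $s$ with no sender in $Z$. Equivalently, its sender is $s$, or its sender lies outside $Z$ and has received a $Z$-exposed slot earlier. Thus, $Z$ is a cut iff $i$ receives no $Z$-exposed slot.

The *history* of $s$ is its bit. The history of any other agent is the list of messages it has received, with their rounds and senders. A *protocol* gives each agent a function that determines its message in a slot. This function may depend on the round, the recipient, the agent's history, and the rounds and recipients of its earlier slots. It is defined on all histories, and silence counts as one of the possible messages. Protocols are deterministic except in Theorem 11.

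A *run* consists of a schedule, a bit, a set of at most $f$ *faulty* inner agents, and a message for every slot. All other agents are *correct* and send what the protocol prescribes. A faulty agent may send any message in its own slots. In particular, there are no signatures.

Hope is defined in [6] by $H_i\varphi := \mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi)$. Only runs with a correct receiver matter for this formula, which is why $i$ is never faulty here. Given a system of runs, we accordingly say that $i$ *has hope* for $o$ in a run $r$ if every run of the system with the same length and the same final history of $i$ has bit 1.

**Definition 1.** A protocol *guarantees hope on* $\Sigma$ if, in the system of all its runs with schedule $\Sigma$, agent $i$ has hope in every run with bit 1. A protocol is *exhaustive* if, in the system of all its runs with all schedules on the $n$ agents, $i$ has hope in every fault-free run with bit 1 whose schedule satisfies $\kappa>f$.

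The first notion concerns a known schedule and is equivalent to $i$ being able to output the bit correctly in every run. The second concerns unknown schedules and says that the necessary condition of [6] becomes sufficient in fault-free runs.

The *bandwidth* of a protocol in a system is the least $L$ such that, for each round and each pair $u,v$, a correct $u$ sends at most $2^L$ different messages to $v$ in that round over all runs. If correct agents send strings of at most $\ell$ bits or stay silent, then $L\le\ell+1$.

Synchrony and reliable delivery only strengthen our lower bounds. Suppose that the environment of an asynchronous system as in [6] can act as a schedule prescribes: for a slot $u\to v$, it wakes $u$ and delivers the messages then pending from $u$ to $v$. After fixing its non-deterministic choices, an asynchronous protocol induces a protocol in our sense, whose messages are these batches. Runs that $i$ cannot distinguish here remain indistinguishable there.

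## 3 Run Modifications

Our first modification changes the bit behind a set of agents. It is the standard argument for the necessity of $\kappa>2f$ [3, 8], stated for every slot rather than only for those received by $i$.

**Lemma 2 (Twin runs).** *Let $Z=Z^0\sqcup Z^1$ be a set of inner agents with $|Z^0|,|Z^1|\le f$. For every schedule and protocol, there are runs $r^0,r^1$ such that $r^c$ has bit $c$ and faulty set $Z^{1-c}$, and every slot that is not $Z$-exposed carries the same message in both.*

*Proof.* Construct both runs together, round by round. An agent of $Z^c$ follows the protocol in $r^c$ and sends the same message in $r^{1-c}$. Agents outside $Z$ follow the protocol in both runs.

Consider a slot that is not $Z$-exposed. If its sender is in $Z$, the two messages agree by construction. Otherwise, the sender is not $s$ and has received no $Z$-exposed slot. By induction, it has the same history in both runs and sends the same message. ∎

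The second modification lets two faulty agents surround one genuine report with $k-1$ invented ones, without revealing which is genuine. For $k=4$, consider the following walks from $h$ to $h'$, executed in this order:
$$
\begin{array}{ll}
1: & h\to u_2\to u_3\to u_4\to h'\\
2: & h\to u_3\to u_4\to w_1\to h'\\
3: & h\to u_4\to w_2\to w_1\to h'\\
4: & h\to w_3\to w_2\to w_1\to h'.
\end{array}
$$
Agent $u_b$ lies on all walks before the $b$-th, and $w_b$ lies on all walks after it. Timing prevents the correct agents from exposing their inventions. For instance, let $b=2$. In walk 3, agent $u_4$ hears from $h$ directly, but it cannot get this information past $w_2$, because its slots to $h'$ and $w_1$ are already over.

We will need two disjoint pairs of agents with this power, so we double each agent.

**Definition 3.** A *multiplexer* from $h$ to $h'$ uses $4k$ further agents $u^e_a,w^e_a$, called *line agents*, with *index* $a\in[k]$ and *class* $e\in\{0,1\}$. They are arranged in an *entrance line* and an *exit line*, respectively:
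$$u_1^0,u_1^1,u_2^0,u_2^1,\dots,u_k^0,u_k^1\qquad\text{and}\qquad w_k^0,w_k^1,\dots,w_2^0,w_2^1,w_1^0,w_1^1 .$$
The multiplexer consists of *phases* $a=1,\dots,k$, in this order. Phase $a$ is the walk that starts at $h$, visits the entrance agents of index greater than $a$, then visits the exit agents of index less than $a$, and ends at $h'$. Both lines are traversed in the order displayed.

Fix a protocol and an occurrence of a multiplexer in a schedule, before which $h'$ has received nothing. Fix also a history $\eta(v)$ for every line agent $v$. For arbitrary histories $\sigma_1,\dots,\sigma_k$ of $h$, the *ideal execution* of the multiplexer is defined as follows:

- each line agent $v$ starts with history $\eta(v)$ and follows the protocol;
- in phase $a$, agent $h$ sends the message that the protocol prescribes in that slot for history $\sigma_a$.

We denote the resulting history of $h'$ by $\mathrm{Mux}(\sigma_1,\dots,\sigma_k)$. The ideal execution is only a computation and need not be part of any run.

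For $b\in[k]$ and $e\in\{0,1\}$, let $U(b,e)$ be the set of agents after $u_b^e$ in the entrance line, and $W(b,e)$ the set of agents after $w_b^e$ in the exit line.

**Lemma 4 (Multiplexer simulation).** *Suppose a run has been constructed up to the start of the multiplexer so that*

*(A) $u_b^e$ and $w_b^e$ are faulty, while $h$, $h'$, and all other line agents are correct;*

*(B) $h$ has history $\sigma_b$;*

*(C) every $v\in U(b,e)\cup W(b,e)$ has history $\eta(v)$.*

*If $u_b^e$ and $w_b^e$ send their messages from the ideal execution for $\sigma_1,\dots,\sigma_k$, then $h'$ ends the multiplexer with history $\mathrm{Mux}(\sigma_1,\dots,\sigma_k)$.*

*Proof.* Put $U=U(b,e)$ and $W=W(b,e)\cup\{h'\}$. We first show by induction on rounds that, throughout phases $1,\dots,b$, all agents of $U\cup W$ have the same histories as in the ideal execution. Initially, this holds by (C) and because the history of $h'$ is empty.

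In a phase $a<b$, the walk visits $u_b^e$, and the members of $U\cup W$ on the walk are exactly the agents after it. Each of them receives its message from $u_b^e$ or from a correct agent with its ideal history. In both cases, the message is the ideal one.

In phase $b$, all agents on the walk other than $h$ belong to $U\cup W$. Since $h$ receives nothing during the multiplexer, its history is still $\sigma_b$. Its message is therefore ideal, and so are the remaining messages of this phase.

For phases $a>b$, we continue the induction for $W$ alone. The walk now visits $w_b^e$, and the members of $W$ on it are exactly the agents after $w_b^e$. They receive messages only from $w_b^e$ and from one another, so their histories remain ideal. Since $h'\in W$, the claim follows. ∎

## 4 A Schedule with Many Reliable Causal Cones

We explain the construction before defining it. If $d$ multiplexers are connected in series, the last agent receives $k^d$ reports about the bit. These form an arbitrary table $\varphi\colon[k]^d\to\{0,1\}$. Each entry $\varphi(x)$ is the true bit under some placement of faults. In the terminology of [6], each entry comes from a different possible reliable causal cone.

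We want the receiver to learn separately which entry $x$ matters, while the holder of the table does not. The whole table must then be sent. For this purpose, the multiplexers are preceded by a *selector*, which has two tasks. It must force every set of $2f$ agents that cuts it to leave a route through the multiplexers open, so that hope can be guaranteed at all. It must also conceal $x$ and the bit from the line agents in Lemma 4(C). We achieve the first task using auxiliary agents $y_a$, and the second by never letting these agents speak to line agents.

**Definition 5.** Let $f\ge3$, $k\ge2$, and $d=\lfloor2f/5\rfloor$. Besides $s$ and $i$, the schedule $\Sigma_{f,k}$ has $2f-5d$ *padding agents* and $d$ disjoint *layers*. Layer $j$ contains a *hub* $h_j$, line agents $u_a^e,w_a^e$, and agents $y_a$, for $a\in[k]$ and $e\in\{0,1\}$. We suppress $j$ in the names of the latter agents and put $h_0=s$.

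The schedule begins with the *selector*. This consists of a walk $s\to p\to i$ for each padding agent $p$, followed by these steps for each layer, in the order listed:

- **(S1)** for $e=0,1$, the walks $s\to u_1^e\to\dots\to u_k^e\to i$ and $s\to w_k^e\to\dots\to w_1^e\to i$;
- **(S2)** for $a=2,\dots,k$ in increasing order, the two walks $w_a^e\to y_1\to\dots\to y_{a-1}\to i$ with $e=0,1$;
- **(S3)** for $a=2,\dots,k$ and $e=0,1$, the slot $u_{a-1}^e\to y_a$;
- **(S4)** the walk $s\to y_1\to\dots\to y_k\to i$.

After the selector come, for $j=1,\dots,d$, the multiplexers from $h_{j-1}$ to $h_j$ on the line agents of layer $j$. The last slot is $h_d\to i$.

The schedule has $O(fk^2)$ rounds. Its number of agents is
$$5d(k-1)+d+2f+2\ \le\ 2fk+d+2\ \le\ 2f(k+1).\tag{1}$$

**Lemma 6.** $\kappa(\Sigma_{f,k})>2f$.

*Proof.* Suppose $Z$ is a cut with $|Z|\le2f$. The padding walks and the walks in (S1) and (S4) are $2f$ causal paths from $s$ to $i$ with pairwise disjoint sets of inner agents. Hence, $Z$ contains exactly one agent from each of them and nothing else. In particular, it contains no hub.

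Fix a layer, and let $y_b$ be the member of $Z$ on its walk (S4).

If $u_a^e\in Z$ for some $a>b$, then
$$s\to u_1^e\to\dots\to u_b^e\to y_{b+1}\to\dots\to y_k\to i$$
is a causal path, using (S1), (S3), and (S4), that avoids $Z$. If $w_a^e\in Z$ for some $a<b$, then
$$s\to w_k^e\to\dots\to w_b^e\to y_1\to\dots\to y_{b-1}\to i$$
is a causal path, using (S1) and (S2), that avoids $Z$.

Thus, $Z$ contains no entrance agent of index greater than $b$ and no exit agent of index less than $b$. Phase $b$ of this layer's multiplexer therefore avoids $Z$. Concatenating one such phase from every layer with the last slot yields a causal path from $s$ to $i$ that avoids $Z$, a contradiction. ∎

For $x\in[k]^d$, let $Z_x$ consist of all padding agents and, from each layer $j$, the five agents
$$u_{x_j}^0,\quad u_{x_j}^1,\quad w_{x_j}^0,\quad w_{x_j}^1,\quad y_{x_j}.$$
We split $Z_x=Z_x^0\sqcup Z_x^1$ as follows. The $2d$ line agents of class $e$ go into $Z_x^e$, and the remaining $2f-4d$ agents are divided equally in some fixed way. Then $|Z_x^0|=|Z_x^1|=f$.

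For the rest of this section, fix an arbitrary protocol. For a line agent $v$ of class $e$, let $\eta(v)$ be its history after the selector in the fault-free run with bit $e$. Note that $\eta$ does not depend on $x$.

**Lemma 7.** *For every $x\in[k]^d$, there are runs $r_x^0,r_x^1$ of the selector such that*

*(A) $r_x^c$ has bit $c$ and faulty set $Z_x^{1-c}$;*

*(B) agent $i$ has the same history $R(x)$ at the end of both runs;*

*(C) in each layer $j$, every $v\in U(x_j,1-c)\cup W(x_j,1-c)$ ends $r_x^c$ with history $\eta(v)$.*

*Proof.* Apply Lemma 2 to the selector and $Z_x=Z_x^0\sqcup Z_x^1$. This gives (A). Below, "exposed" means $Z_x$-exposed, and all slots belong to the selector.

For (B), it suffices to show that $i$ receives no exposed slot. The padding agents are in $Z_x$ and send no such slot. Fix a layer $j$ and put $b=x_j$. A line agent receives exactly one slot, namely the one in (S1). Following these walks from $u_b^e$ and $w_b^e$ onward, we obtain:
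$$\text{no slot sent by $u_a^e$ with $a\ge b$, or by $w_a^e$ with $a\le b$, is exposed.}\tag{2}$$
This covers the slots to $i$ in (S1).

The walks in (S2) with $a\le b$ precede all other slots involving the agents $y_1,\dots,y_k$. By (2), none of these walks begins with an exposed slot. By induction on rounds, none of their slots is exposed.

Next, an agent $y_a$ with $a>b$ hears only from $y_{a-1}$, $u_{a-1}^0$, and $u_{a-1}^1$. Slots from the latter two are not exposed, by (2). Since $y_b\in Z_x$, induction on $a$ shows that no $y_a$ with $a\ge b$ ever sends an exposed slot. The remaining slots to $i$, those in (S2) with $a>b$ and the one in (S4), all have such senders. This proves (B).

For (C), first let $v$ be any line agent of class $c$. Its only message comes along a walk from $s$ through agents of class $c$, each of which receives nothing else. All of them are correct in $r_x^c$. Hence,
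$$\text{every line agent $v$ of class $c$ ends $r_x^c$ with history $\eta(v)$.}\tag{3}$$
Any other agent $v$ in (C) is $u_a^{1-c}$ with $a>b$ or $w_a^{1-c}$ with $a<b$. By (2), the slot it receives is not exposed. It therefore has the same history in $r_x^c$ as in $r_x^{1-c}$. The latter is $\eta(v)$, by (3) applied to $1-c$. ∎

The proof also shows that $Z_x\cup\{h_d\}$ is a cut, so $\kappa(\Sigma_{f,k})=2f+1$. We can now state the main lemma of this section.

**Lemma 8 (Table construction).** *For every $\varphi\colon[k]^d\to\{0,1\}$, there is a message $M(\varphi)$ with the following property. For every $x\in[k]^d$, there is a run $r_{\varphi,x}$ on $\Sigma_{f,k}$ such that*

*(A) its bit is $\varphi(x)$ and its faulty set is $Z_x^{1-\varphi(x)}$;*

*(B) the final history of $i$ is $R(x)$, followed by the message $M(\varphi)$ from the correct agent $h_d$.*

*Proof.* Let $\mathrm{Mux}_j$ refer to the multiplexer of layer $j$ with the histories $\eta$. For $j=0,\dots,d$ and $\bar a\in[k]^{d-j}$, define a history $\sigma_j(\bar a)$ of $h_j$ by
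$$\sigma_0(\bar a)=\varphi(\bar a),\qquad
\sigma_j(\bar a)=\mathrm{Mux}_j\bigl(\sigma_{j-1}(1,\bar a),\dots,\sigma_{j-1}(k,\bar a)\bigr).$$
Recall that a history of $h_0=s$ is just a bit. For $j=d$, we obtain a single history $\sigma_d$. Let $M(\varphi)$ be the message that the protocol prescribes for $h_d$ with this history in the last slot. This definition does not involve $x$.

Given $x$, put $c=\varphi(x)$ and begin the run with $r_x^c$. We extend it layer by layer so that $h_j$ has history $\sigma_j(x_{j+1},\dots,x_d)$ after the $j$-th multiplexer. For $j=0$, this says that $s$ has bit $\varphi(x)$.

For the step from $j-1$ to $j$, put $\bar a=(x_{j+1},\dots,x_d)$. Apply Lemma 4 with $b=x_j$, $e=1-c$, and the histories $\sigma_{j-1}(1,\bar a),\dots,\sigma_{j-1}(k,\bar a)$. Its condition (A) holds by the definition of $Z_x^{1-c}$. Condition (B) is the induction hypothesis. Condition (C) holds by Lemma 7(C), because the line agents of layer $j$ have received nothing since the selector. Hence, $h_j$ ends with history $\sigma_j(\bar a)$.

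Finally, $h_d$ has history $\sigma_d$ and sends $M(\varphi)$. This is the only message that $i$ receives after the selector. ∎

## 5 Preconditions for Actions: The Cost of Multipedes

We first record the upper bound against which the construction should be measured. The protocol is essentially that of Maurer, Tixeuil, and Défago [8]. Instead of the sets of visited agents, it stores which sets of suspects they avoid.

**Theorem 9 (after [8]).** *For $n\ge f+2$, there is a protocol of bandwidth at most $\binom{n-2}{f}$ that is exhaustive and guarantees hope on every schedule with $\kappa>2f$. It uses neither the schedule nor the round numbers.*

*Proof.* Let $\mathcal S$ be the family of all $f$-element sets of inner agents. Each agent $v\ne s$ keeps a family $\mathcal K_v\subseteq\mathcal S$, initially empty, and sends it in each of its slots. The origin sends its bit, with 1 read as $\mathcal S$ and 0 as $\varnothing$. Ill-formed messages are read as $\varnothing$. On receiving $\mathcal K$ from $u$, agent $v$ adds $\{S\in\mathcal K\mid u\notin S\}$ to $\mathcal K_v$.

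In a run with bit 0, choose $S\in\mathcal S$ containing all faulty agents. No agent outside $S$ ever adds $S$ to its family. Indeed, the first to do so would have received it from an agent outside $S$, which is correct and does not hold it. Hence, $i$ has hope whenever $\mathcal K_i=\mathcal S$.

In a run with bit 1 and faulty set $F$, a set $S\in\mathcal S$ reaches $\mathcal K_i$ along any causal path that avoids $S\cup F$. If $\kappa>f+|F|$, such a path exists for every $S$. Both claims follow. ∎

**Theorem 10 (Lower bound for a known schedule).** *Let $f\ge3$ and $k\ge2$. Every protocol that guarantees hope on $\Sigma_{f,k}$ has bandwidth at least $k^{\lfloor2f/5\rfloor}$.*

*Consequently, for every $n\ge6f$, there is a schedule on $n$ agents with $O(n^2/f)$ rounds on which hope can be guaranteed, but only with bandwidth at least*
$$\bigl(\lfloor n/(2f)\rfloor-1\bigr)^{\lfloor2f/5\rfloor}.$$

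*Proof.* Take distinct tables $\varphi,\psi\colon[k]^d\to\{0,1\}$. After exchanging their names if necessary, there is an $x$ with $\varphi(x)=1$ and $\psi(x)=0$. If $M(\varphi)=M(\psi)$, then by Lemma 8 agent $i$ has the same final history in $r_{\varphi,x}$ and $r_{\psi,x}$. The first run has bit 1 and the second has bit 0, so hope is not guaranteed.

Thus, $M$ is injective, and the correct agent $h_d$ uses at least $2^{k^d}$ different messages in the last slot. The bandwidth is at least $k^d$.

For the second claim, take $k=\lfloor n/(2f)\rfloor-1\ge2$. By (1), $\Sigma_{f,k}$ has at most $n$ agents, and we add agents without slots to reach $n$. Hope can be guaranteed by Lemma 6 and Theorem 9. ∎

Let $L(n,f)$ be the least bandwidth needed to guarantee hope, in the worst case over known schedules on $n$ agents with $\kappa>2f$. The above choice satisfies $k\ge\max\{2,n/(4f)\}\ge(n/f)^{1/3}$. Theorems 9 and 10 therefore give
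$$L(n,f)=(n/f)^{\Theta(f)}\qquad\text{uniformly for } f\ge3,\ n\ge6f.$$
For fixed $f$, the lower bound is $\Omega(n^{\lfloor2f/5\rfloor})$ on a schedule with $O(n^2)$ rounds. For $n=6f$, it is $2^{\lfloor n/15\rfloor}$ bits on a schedule with $O(n)$ rounds.

The faulty agents in these runs send only values of the protocol's own message functions. The bound thus also holds when the links enforce the same size limit on correct and faulty senders.

We next allow errors. In a *randomized protocol*, finitely many fresh coins are tossed at the start of each round and shown to all agents. Messages, including those of faulty agents, may depend on the coins tossed so far but not on future ones. The bit and the faulty set are fixed beforehand. At the end, $i$ outputs a bit. This model includes private coins that become visible to the adversary when tossed. Let $\mathrm{ent}$ denote the binary entropy function.

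**Theorem 11.** *Let $f\ge3$, $k\ge2$, and $\varepsilon<1/2$. Suppose that, in a randomized protocol on $\Sigma_{f,k}$, agent $i$ outputs the bit with probability at least $1-\varepsilon$ for every bit, faulty set, and strategy of the faulty agents. Then the bandwidth is at least $(1-\mathrm{ent}(\varepsilon))\,k^{\lfloor2f/5\rfloor}$.*

*Proof.* Each outcome $\rho$ of the coins yields a deterministic protocol, for which Lemma 8 provides $R_\rho(x)$, $M_\rho(\varphi)$, and runs $r_{\varphi,x}$. The bit and the faulty set of $r_{\varphi,x}$ do not depend on $\rho$.

A faulty message in round $t$ of this run is computed from the message functions of rounds up to $t$ only. In the selector, this follows from the construction in Lemma 2. In the multiplexer of layer $j$, the computation uses the histories $\eta$, ideal executions of earlier layers, and the current ideal execution up to round $t$. Each pair $(\varphi,x)$ therefore defines an admissible strategy.

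The rest is the standard entropy argument for the index function (cf. [5]). Choose $\varphi$ uniformly and independently of $\rho$, and put $M=M_\rho(\varphi)$. For each fixed $x$, the output of $i$ in $r_{\varphi,x}$ is a function of $(\rho,M)$ and equals $\varphi(x)$ with probability at least $1-\varepsilon$. Writing $\mathrm{Ent}$ for Shannon entropy, Fano's inequality gives $\mathrm{Ent}(\varphi(x)\mid\rho,M)\le\mathrm{ent}(\varepsilon)$. For bandwidth $L$, we conclude that
$$k^d=\mathrm{Ent}(\varphi\mid\rho)\le\mathrm{Ent}(M\mid\rho)+\sum_{x}\mathrm{Ent}(\varphi(x)\mid\rho,M)\le L+k^d\,\mathrm{ent}(\varepsilon).\qquad∎$$

One-way slots are not essential either. In a *two-way schedule*, each round is a *meeting* of two agents, possibly including $s$ or $i$, who simultaneously send each other one message. Causal paths may cross a meeting in either direction, and $s$ remembers what it receives. Such schedules are undirected evolving graphs as in [1].

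**Corollary 12.** *For $f\ge3$ and $k\ge2$, there is a two-way schedule with $O(fk^2)$ agents and meetings such that no two agents meet twice, $\kappa>2f$, and every protocol guaranteeing hope has bandwidth at least $k^{\lfloor2f/5\rfloor}$.*

*Proof.* Replace each slot $u\to v$ of $\Sigma_{f,k}$ by a meeting of $u$ with a new inner agent $q$, followed by a meeting of $q$ with $v$.

Given a set of at most $2f$ inner agents, replace each new agent in it by an inner endpoint of its slot. Such an endpoint exists because there is no slot $s\to i$. By Lemma 6, some causal path of $\Sigma_{f,k}$ avoids the resulting set. Its subdivision avoids the given set. Hence, $\kappa>2f$.

A protocol for the new schedule can be simulated on $\Sigma_{f,k}$. In the slot $u\to v$, agent $u$ sends what it would send to $q$, and $v$ computes what $q$ would pass on. The message from $q$ to $u$ is a constant, since $q$ has heard nothing yet. The message from $v$ to $q$ is never used.

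Each run of the simulation corresponds to a two-way run with the same bit and faulty set, in which the history of $i$ is determined by its history in the simulation. The simulation therefore guarantees hope if the given protocol does, and its bandwidth is no larger. Theorem 10 applies. ∎

## 6 Unknown Schedules

When the schedule is unknown, a table can be encoded in the schedule itself. No faults are then needed to produce it, and the exponent rises to $f$.

Take inner agents $h$ and $z_{j,a}$ for $j\in[f]$ and $a\in[k]$. For $x\in[k]^f$, put $S_x=\{z_{1,x_1},\dots,z_{f,x_f}\}$. Let $P_x$ be the walk from $s$ to $h$ whose intermediate agents are

- first, for $j=1,\dots,f$, the agents $z_{j,k},z_{j,k-1},\dots,z_{j,x_j+1}$;
- then, for $j=f,\dots,1$, the agents $z_{j,x_j-1},z_{j,x_j-2},\dots,z_{j,1}$.

Empty ranges are skipped, and all these walks have the same length. For $J\subseteq[k]^f$, the schedule $\Sigma_J$ goes through $[k]^f$ in increasing lexicographic order. It executes $P_x$ if $x\in J$ and stays idle for equally many rounds otherwise. It ends with the slot $h\to i$.

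**Lemma 13.** *$S_x$ is a cut of $\Sigma_J$ iff $x\notin J$.*

*Proof.* If $x\in J$, then $P_x$ followed by the last slot avoids $S_x$.

Let $x\notin J$. Give $s$ rank $0$ and $h$ rank $2f+1$. Give $z_{j,a}$ rank $j$ if $a>x_j$, and rank $2f+1-j$ if $a<x_j$. For $x'\ne x$, let $j$ be the first coordinate in which they differ, and put
$$m(x')=\begin{cases}j&\text{if }x'_j<x_j,\\ 2f-j&\text{if }x'_j>x_j.\end{cases}$$
As $x'$ increases lexicographically, $j$ is non-decreasing while $x'$ precedes $x$ and non-increasing afterwards. Also, $m(x')\le f$ before $x$ and $m(x')\ge f$ after it. Hence, $m$ is non-decreasing.

The walk $P_{x'}$ visits $z_{j,x_j}\in S_x$. We claim that its agents outside $S_x$ have rank at most $m(x')$ before this visit and greater than $m(x')$ after it.

- If $x'_j<x_j$, the agents before the visit are exactly all agents of ranks $0,\dots,j$. No agent is visited twice, so those after it have greater rank.
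- If $x'_j>x_j$, the agents after the visit are exactly all agents of ranks $2f+1-j,\dots,2f+1$. Those before it therefore have smaller rank.

We now show by induction over $x'\in J$ that, after $P_{x'}$, every agent outside $S_x$ that has received an $S_x$-exposed slot has rank at most $m(x')$. By the claim and the monotonicity of $m$, no agent outside $S_x$ that follows $z_{j,x_j}$ on $P_{x'}$ has received such a slot before. The slot sent by $z_{j,x_j}$ is not exposed, so no later slot of the walk is. This completes the induction.

Since $m(x')<2f+1$, agent $h$ never receives an exposed slot, and neither does $i$. ∎

**Theorem 14 (Bandwidth of exhaustive protocols).** *For $f\ge1$ and $n\ge2f+3$, the least bandwidth of an exhaustive protocol lies between $\lfloor(n-3)/f\rfloor^f$ and $\binom{n-2}{f}$. For fixed $f$, it is $\Theta(n^f)$. The lower bound holds even if only messages sent in fault-free runs are counted.*

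*Proof.* The upper bound is Theorem 9. For the lower bound, put $k=\lfloor(n-3)/f\rfloor$ and fix an exhaustive protocol. Let $M(J)$ be the message of $h$ in the fault-free run on $\Sigma_J$ with bit 1. These messages are all sent in the same round, so it suffices to show that they are distinct for the $2^{k^f}$ sets $J$.

Suppose $M(J)=M(J')$ and $x\in J\setminus J'$. Append the walks $s\to z\to i$ for $z\in S_x$ to both schedules, in the same order. In the extension of $\Sigma_J$, a cut of size at most $f$ would have to equal $S_x$, which is not a cut by Lemma 13. Thus, $\kappa>f$, and $i$ has hope in the fault-free run $r$ with bit 1 on this extension.

On the other hand, $S_x$ is a cut of $\Sigma_{J'}$. Lemma 2 with $Z^1=S_x$ and $Z^0=\varnothing$ gives a run on $\Sigma_{J'}$ with bit 0 and faulty set $S_x$ in which $h$ sends $M(J')$. Extend it by letting each $z\in S_x$ send to $i$ what it sends in $r$. Agent $i$ then has the same final history as in $r$, which contradicts its hope in $r$. ∎

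## 7 Conclusions

With byzantine agents and no signatures, a communication pattern can suffice for hope and yet be unusable with short messages. For known schedules with $f\ge3$ and $n\ge6f$, the worst-case bandwidth is $(n/f)^{\Theta(f)}$, whereas one bit suffices whenever there are $2f+1$ disjoint causal paths. This limits the search for practical sufficient conditions proposed in [6]. For large $f$, protocols whose messages are bounded by a fixed polynomial must fail on some schedules on which hope can be guaranteed.

Several questions remain open. For known schedules and fixed $f\ge3$, we only locate the exponent of $n$ between $\lfloor2f/5\rfloor$ and $f$, and our construction gives nothing for $f\le2$. Our hard schedules have $\kappa=2f+1$, and we do not know how much a far larger cut helps. Finally, Theorem 11 does not cover secret coins used over private channels.
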